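\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[Detection boundary for many mean vectors]{On the detection boundary for many high dimensional normal mean vectors with unequal covariance matrices and few or no replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test the equality of $k$ normal mean vectors of dimension $p$ whose covariance matrices are unknown and unequal. Each group has the same fixed number $n$ of observations, and $k,p\to\infty$ with $k/p$ tending to a finite limit, possibly zero. The alternatives are separated from the null hypothesis by the largest eigenvalue of the between-groups matrix, and they have covariance matrices of bounded norm and no dominant group. For $n\ge2$ we find the limit of the maximin power among tests that keep their level for all covariance matrices. It is approached by randomization tests that are valid in every finite sample. The power reaches one at an explicit boundary, whose formula changes at $p/k=n(n-1)$. At that boundary the statistic of Hu, Bai, Wang and Wang has worst-case limiting power below $0.18$ at level $0.05$. The same formula gives the boundary for $n=1$, provided that the means have bounded rank and the bound on the covariance matrices also holds under the null hypothesis.
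\end{abstract}

\maketitle

\section{Introduction.}

Many experiments compare a large number of conditions with very few replicates of each. For example, thousands of genes may be measured under hundreds of treatments, each of which is run once or twice. A treatment can change the covariance matrix as well as the mean, and none of these covariance matrices can be estimated from its own group. In this article we ask how small a difference among the means can then be detected, and by which test.

Suppose that there are $k$ groups, and that $X_{i1},\dots,X_{in}$ are $p$-variate observations from the $i$-th group, with mean $\mu_i$ and covariance matrix $\Sigma_i$. The hypothesis is
\[
H_0:\mu_1=\cdots=\mu_k .
\]
Equivalently $B=0$, where
\[
B=n\sum_{i=1}^k(\mu_i-\bar\mu)(\mu_i-\bar\mu)',\qquad \bar\mu=\frac1k\sum_{i=1}^k\mu_i .
\]

We first review the earlier work. Extending the two-sample tests of Bai and Saranadasa \cite{BS} and Chen and Qin \cite{CQ}, Hu, Bai, Wang and Wang \cite{HBWW} proposed
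\begin{equation}\label{hbww}
T_{hbww}=\sum_{i<j}\|\bar X_i-\bar X_j\|^2-\frac{k-1}{n}\sum_{i=1}^k\tr S_i ,
\end{equation}
where $\bar X_i$ and $S_i$ are the sample means and covariance matrices. This is an unbiased estimator of $(k/n)\tr B$. They proved its asymptotic normality for fixed $k$ and growing samples. Later work improved the calibration of such quadratic statistics \cite{WX,PW} and allowed many groups \cite{JF}.

When $k$ is large, a statistic of this kind ignores the fact that the means may differ along a common direction. That information is well understood when the covariance matrices are equal. For spherical noise the largest sample eigenvalue has a phase transition \cite{BBP}, and Onatski, Moreira and Hallin \cite{OMH} found the power envelope below it; see also \cite{PWBM,BM}. Johnstone and Onatski \cite{JO} treated invariant tests with an unknown common covariance matrix, when $p$ is smaller than the residual degrees of freedom. For heteroscedastic noise, spectral methods are known to succeed under signal conditions of the right order \cite{ZCW,AFW}. To our knowledge, neither the best power nor the exact boundary was known when every group has its own unrestricted covariance structure.

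We assume the following model:
\begin{itemize}
\item[(a):] the $X_{ij}\sim N_p(\mu_i,\Sigma_i)$, $i\le k$, $j\le n$, are independent;
\item[(b):] $n$ is fixed, $k,p\to\infty$, and $y_k=\sqrt{k/p}\to y\in[0,\infty)$.
\end{itemize}
Thus $p$ may be arbitrarily large compared with $k$. Write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $\sigma>0$ and $\eta\in(0,1)$. For $\theta>0$, let $\cA(\theta)$ be the set of alternatives that satisfy
\begin{itemize}
\item[(c):] $\|\Sigma_i\|\le\sigma^2$ for all $i$;
\item[(d):] $\|B\|\ge\theta\sigma^2\sqrt{pk}$;
\item[(e):] $\max_i n\|\mu_i-\bar\mu\|^2\le k^{-\eta}\|B\|$.
\end{itemize}
The $\Sigma_i$ may be singular and need not be related in any way. Condition (e) says that no single group carries the signal. It holds for large $k$ if, for example, each distinct mean is shared by a fixed positive fraction of the groups.

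Let $\alpha\in(0,1)$ and let $\xi_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. The maximin power is
\[
\beta_k(\theta)=\sup_\varphi\ \inf_{\cA(\theta)}\E\varphi .
\]
The supremum is over all tests with $\E\varphi\le\alpha$ under $H_0$ for every common mean and all $\Sigma_1,\dots,\Sigma_k$, whether or not they satisfy (c). Put
\begin{equation}\label{tau}
\tau_0^2=\frac{(\theta-ny)_+^2}{n},\qquad \tau^2=\frac{n-1}{n}\theta^2+\tau_0^2,\qquad
V(\theta)=\frac12\log\frac{1-\tau_0^2}{1-\tau^2},
\end{equation}
the last being defined for $\tau<1$. The solution of $\tau=1$ is
\begin{equation}\label{star}
\theta_*=\begin{cases}\sqrt{n/(n-1)},& n(n-1)y^2\ge1,\\[2pt]
y+\sqrt{1-(n-1)y^2},& n(n-1)y^2<1.\end{cases}
\end{equation}

\begin{theorem}\label{th1}
Under the assumptions (a) and (b) with $n\ge2$,
\[
\beta_k(\theta)\to\begin{cases}\Phi\big(-\xi_\alpha+\sqrt{V(\theta)}\big),&\theta<\theta_*,\\ 1,&\theta\ge\theta_*.\end{cases}
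\]
The limit is the same if both hypotheses are restricted to $\Sigma_1=\cdots=\Sigma_k$.
\end{theorem}

Now we construct the tests. Fix $m\ge2$, and put $q=m-1$ and $K=\lfloor k/m\rfloor$. Draw $K$ disjoint blocks of $m$ groups uniformly at random. Let $H$ be an $m\times q$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)'$. Let $O$ be an $n\times n$ orthogonal matrix with first row $n^{-1/2}(1,\dots,1)$. For each block $J$ define the $p\times q$ matrices
\begin{equation}\label{Z}
Z_{Ja}=\sum_{j=1}^nO_{aj}\,(X_{ij})_{i\in J}\,H,\qquad a=1,\dots,n .
\end{equation}
Contrasts of this type go back to Scheff\'e \cite{Sch} and Anderson \cite{And}. Given the blocks, the $Z_{Ja}$ are independent. They do not involve the common mean, and only $Z_{J1}$ can have a nonzero expectation.

For $p\times p$ matrices $A=(A_1,\dots,A_K)$ and a polynomial $f(x)=\sum_{\ell=1}^Lf_\ell x^\ell$, let
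\[
U_\ell(A)=\sum_{J_1,\dots,J_\ell\ \mathrm{distinct}}\tr(A_{J_1}\cdots A_{J_\ell}),\qquad U_f(A)=\sum_{\ell=1}^Lf_\ell U_\ell(A).
\]
Take weights $g\in\mathbb R^n$ with $g_2=\cdots=g_n$. For $\pi\in\{1,\dots,n\}^K$, let $g^\pi_J$ be $g$ with its coordinates $1$ and $\pi_J$ exchanged. Put
\[
A_J^\pi=\frac1{\sigma^2\sqrt{pk}}\sum_{a=1}^ng^\pi_{Ja}Z_{Ja}Z_{Ja}',\qquad T^\pi=U_f(A^\pi).
\]
Our statistic is $T=T^{(1,\dots,1)}$, and its $p$-value is $P_{f,g}=n^{-K}\#\{\pi:T^\pi\ge T\}$. When $f(x)=x$ we write $P_{1,g}$; this case is a blockwise analogue of \eqref{hbww}. For $0<\epsilon<\alpha$, the test $\varphi_{f,g}$ rejects $H_0$ if
\[
P_{f,g}\le\alpha-\epsilon\qquad\text{or}\qquad P_{1,g}\le\epsilon .
\]
The appropriate weights are given by
\begin{equation}\label{g}
\delta=\min(y,\theta/n),\qquad g(\theta)=(\theta-\delta,-\delta,\dots,-\delta),\qquad b=(\theta-n\delta)\delta .
\end{equation}

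\begin{theorem}\label{th2}
Let $n\ge2$ and assume (a).
\begin{itemize}
\item[(i)] For all $k\ge m$, all $p$ and all $\Sigma_1,\dots,\Sigma_k$, the test $\varphi_{f,g}$ rejects a true $H_0$ with probability at most $\alpha$.
\item[(ii)] Assume (b) and $\theta<\theta_*$. Take $g=g(\theta)$ and $f(x)=\sum_{\ell\le L}x^\ell/\{2\ell(1+b)^\ell\}$. Then $\liminf_k\inf_{\cA(\theta)}\E\varphi_{f,g}$ tends to $\Phi(-\xi_\alpha+\sqrt{V(\theta)})$ as $L,m\to\infty$ and $\epsilon\to0$.
\item[(iii)] Assume (b), and take $g=g(\theta_*)$ and $f(x)=x^L$. This test depends on neither $\sigma$ nor $\theta$. For every $\sigma$ and every $\theta>\theta_*$, $\liminf_k\inf_{\cA(\theta)}\E\varphi_{f,g}$ tends to $1$ as $L,m\to\infty$.
\end{itemize}
\end{theorem}

Next we consider $n=1$, where \eqref{hbww} is not defined. Normally distributed random means cannot then be told apart from a larger covariance matrix. So we impose (c) under $H_0$ as well, with $\sigma$ known, and we bound the rank of $B$.

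\begin{theorem}\label{th3}
Assume (a) and (b) with $n=1$, and fix $r\ge1$. Let $\beta_k^0(\theta)$ be the maximin power against the members of $\cA(\theta)$ with $\operatorname{rank}B\le r$, among tests of level $\alpha$ under $H_0$ and (c). If $\theta>\theta_*=1+y$, then $\beta_k^0(\theta)\to1$. If $\theta<1+y$, then
\[
\limsup_k\beta_k^0(\theta)\le\Phi\Big(-\xi_\alpha+\sqrt{-\tfrac12\log\{1-(\theta-y)_+^2\}}\Big)<1 .
\]
\end{theorem}

\begin{remark}
If all $\Sigma_i$ are known to equal $\sigma^2I$, the boundary is $\theta=1$ \cite{BBP,OMH}. Thus $\theta_*$ is the price of not knowing the covariance matrices, and by Theorem \ref{th1} their inequality adds nothing to it. When $p/k\to\infty$ we have $\theta_*=1$ for every $n$, including $n=1$.
\end{remark}

\begin{remark}
Sums over cycles such as $U_\ell$ were used by Kong and Valiant \cite{KV} to estimate a covariance spectrum, and by Banerjee and Ma \cite{BM} to expand likelihood ratios in spiked models. Our bounds on the power of arbitrary tests use Janson's second moment argument \cite{Jan}, with a truncation like that of \cite{PWBM}. The additional steps here are the sharp control of these sums for $k$ arbitrary covariance matrices, the weights \eqref{g}, and the calibration by randomization. The results are limited to normal data and equal group sizes. For $n=1$ we do not determine the exact power when $y<\theta\le1+y$.
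\end{remark}

\section{Other tests and power comparisons}

Let $n\ge2$, $\Sigma_i=\sigma^2I$, and let $B$ have rank one with $\|B\|=\theta\sigma^2\sqrt{pk}$. Then $nT_{hbww}/(k\sigma^2)$ is distributed as
\[
\chi^2_{p(k-1)}\big(\theta\sqrt{pk}\big)-\frac{k-1}{k(n-1)}\chi^2_{pk(n-1)},
\]
with independent terms. Normalized by its null standard deviation, the statistic therefore has limiting power
\[
\Phi\Big(-\xi_\alpha+\theta\sqrt{(n-1)/(2n)}\Big).
\]
This is strictly less than the maximin power, because
\[
2V(\theta)=\sum_{j\ge1}\frac{\tau^{2j}-\tau_0^{2j}}{j}
\]
and $T_{hbww}$ collects only the first term, $\theta^2(n-1)/n$. Since $\theta_*^2\le n/(n-1)$, its power at the boundary is at most $\Phi(-\xi_\alpha+2^{-1/2})$, which is about $0.174$ for $\alpha=0.05$. Table 1 evaluates the limiting formulas; the entries are not simulation results.

\begin{table}[h]
\caption{Limiting power for $n=2$ and $\alpha=0.05$}
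\begin{tabular}{l|ccccc}
\hline
$\theta$&0.5&1.0&1.3&1.4&1.5\\ \hline
$T_{hbww}$, rank one, $\Sigma_i=\sigma^2I$&0.08&0.13&0.16&0.17&0.19\\
maximin, $p/k\to1$&0.08&0.15&0.25&0.40&1\\
maximin, $p/k\to\infty$&0.09&1&1&1&1\\ \hline
\end{tabular}
\end{table}

The two cases in \eqref{star} have a simple explanation. In the least favourable alternative the means vary along one direction, and the noise variance in that direction is lowered so as to hide them. If $\theta\le ny$, it can be lowered enough to leave the total variance unchanged. The weights \eqref{g} then sum to zero, which is the bias correction used in \eqref{hbww}. If $\theta>ny$, the noise variance reaches zero first. The total variation is then informative about the direction, and a full bias correction discards this information. The test keeps part of the bias, and the randomization accounts for it.

\section{Technical details}

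We take $\sigma=1$ and write $\rho=\sqrt{pk}$. By (b), $k=O(\rho)$ and $k=O(p)$. The constants $c,C>0$ do not depend on $k$ or on the unknown parameters.

\subsection{Moments of cyclic products.}
We repeatedly use the following \emph{comparison principle}. If independent centred random vectors are replaced by others with larger covariance operators, the second moment of a multilinear form in them does not decrease. This follows by replacing one vector at a time.

Let $G$ denote a centred symmetric normal matrix with $\Var\tr(FG)=2\|F\|_F^2$ for symmetric $F$. Let $Z=M+E$ be a $p\times q$ normal matrix with mean $M$ and $\Cov(\operatorname{vec}E)\preceq I$. The variance formula for normal quadratic forms gives, for symmetric $F$,
\begin{equation}\label{var}
\Var\tr(FZZ')\le2q\|F\|_F^2+4\|FM\|_F^2\le2q\tr(F\Omega F\Omega),
\end{equation}
where $\Omega=I+MM'/q$. So the covariance operator of $ZZ'$ is dominated by that of $\sqrt q\,\Omega^{1/2}G\Omega^{1/2}$. This bound does not involve the $\Sigma_i$.

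If $\Gamma_1,\dots,\Gamma_j$ are independent matrices with independent standard normal entries, then
\begin{equation}\label{iid}
\|\tr(\Gamma_1P_1\cdots\Gamma_jP_j)\|_{L^2}=\prod_{t=1}^j\|P_t\|_F
\end{equation}
for nonrandom $P_t$ of compatible sizes. We call the $P_t$ the \emph{gaps} of the product. Sharp constants require the next lemma.

\begin{lemma}\label{le1}
Let $G_1,\dots,G_j$ be independent copies of $G$. Let $W_i=\Omega_i^{1/2}G_i\Omega_i^{1/2}$, where $\Omega_i=I+R_i$ and $R_i\succeq0$ has rank at most $d$. Let $P_1,\dots,P_j$ be complex $p\times p$ matrices, at least $w$ of which have rank at most $d$. If $\nu=(d+2j)/(p+2j)\le\gamma\le1$, then
\begin{multline*}
\E\Big|\sum_{\varsigma}\tr(W_{\varsigma(1)}P_1\cdots W_{\varsigma(j)}P_j)\Big|^2\\
\le2j\cdot j!\,(p+2j)^j\gamma^w\prod_t\|P_t\|^2\prod_i\big(1+\sqrt{\nu/\gamma}\,\|R_i\|\big)^2,
\end{multline*}
where $\varsigma$ runs over all permutations of $1,\dots,j$.
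\end{lemma}

\begin{proof}
Expand the square and fix the permutation in the first trace, in one of $j!$ ways. Each $W_i$ has two index positions, which we call its ends. The gaps of the first trace form a perfect matching $\mathfrak a$ of the $2j$ ends. Since $\E W_{ab}W_{cd}=\Omega_{ac}\Omega_{bd}+\Omega_{ad}\Omega_{bc}$, the expectation is a sum over the second permutation and over two orientations of each $W_i$. Each such choice turns the gaps of the second trace into a matching $\mathfrak b$ of the same ends. A given $\mathfrak b$ arises from at most $2j$ choices, because the position and orientation of $W_1$ determine the rest.

The corresponding term is a product of traces, one for each loop of $\mathfrak a\cup\mathfrak b$, with a factor $\Omega_i$ at each end of $W_i$. Expand each of these factors as $I+R_i$. Mark an edge of $\mathfrak a$ if it is one of the $w$ gaps of low rank or if one of its ends carries an $R_i$. The trace of a loop is bounded by $p$ times the product of the norms of its factors. If the loop has a marked edge, $p$ can be replaced by $d$. Give each loop the weight $p$ or $d$ accordingly.

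Every perfect matching $\mathfrak b$ is obtained exactly once by inserting the edges of $\mathfrak a$ one at a time, marked edges first. The $i$-th edge either starts a new loop or enters an existing one in one of $2(i-1)$ ways. So with $w'$ marked edges, the total weight of all $\mathfrak b$ is at most $(p+2j)^j\nu^{w'}$. Now $\nu=\gamma\sqrt{\nu/\gamma}\sqrt{\nu/\gamma}$, and all three factors are at most one. Hence $\nu^{w'}\le\gamma^w(\nu/\gamma)^{e/2}$ when $e$ ends carry an $R_i$. Summing over the choices of these ends completes the proof.
\end{proof}

\subsection{Statistics of fixed degree.}
Let $q$ be fixed and $ck\le Kq\le k$. Let $E_{Ja}$, $J\le K$, $a\le n$, be independent centred normal $p\times q$ matrices with $\Cov(\operatorname{vec}E_{Ja})\preceq I$, whose laws do not depend on $a$. Let $N_J$ be nonrandom symmetric matrices with $\|N_J\|\le C/\rho$, and let $|g_{Ja}|\le C$. Put
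\[
W_{Ja}=\frac{E_{Ja}E_{Ja}'-\E E_{Ja}E_{Ja}'}{\rho},\qquad A_J^0=N_J+\sum_ag_{Ja}W_{Ja},\qquad N=\sum_JN_J .
\]
Fix $f$ of degree $L$ with nonnegative coefficients. Let $\Lambda_j$ be the $j$-th derivative of $X\mapsto\tr f(X)$ at $N$, regarded as a symmetric $j$-linear form. For a set $S$ of blocks with $1\le|S|\le L$ and $\mathbf a\in\{1,\dots,n\}^S$, put
\[
Y_{S,\mathbf a}=\Lambda_{|S|}(W_{Ja_J}:J\in S).
\]
These variables are centred and orthogonal, and their variance $v_S$ does not depend on $\mathbf a$.

\begin{lemma}\label{le2}
\begin{itemize}
\item[(i)] $U_f(A^0)-\E U_f(A^0)=\sum_{S,\mathbf a}\big(\prod_{J\in S}g_{Ja_J}\big)Y_{S,\mathbf a}+O_{L^2}(k^{-1})$.
\item[(ii)] $v_S=O(k^{-|S|})$. If $\|N\|\le b+o(1)$, then
\[
\sum_{|S|=j}v_S\le2j\{f^{(j)}(b)/j!\}^2+o(1).
\]
\item[(iii)] If $Y=\sum_{S,\mathbf a}c_{S,\mathbf a}Y_{S,\mathbf a}$ has bounded coefficients and $\Var Y\to v$, then $Y\stackrel{d}{\to}N(0,v)$.
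\end{itemize}
\end{lemma}

\begin{proof}
(i) Expand $U_\ell(A^0)$ and collect the terms whose random factors have index set $S$, with $|S|=j\ge1$. If the indices of the factors $N_J$ were unrestricted, we would obtain the stated sum. At most $\ell^2K^{\ell-j-1}$ choices of these indices violate distinctness. By comparison and \eqref{iid}, each contributes $O(\rho^{-(\ell-j)}k^{-j/2})$ in $L^2$. The error for each $S$ is therefore $O(k^{-1-j/2})$, and the errors for different $S$ are orthogonal.

(ii) The contribution of $x^\ell$ to $\Lambda_j$ consists of $\binom\ell j$ sums of the kind in Lemma \ref{le1}. Their gaps are powers of $N$ of total degree $\ell-j$. By \eqref{var}, Lemma \ref{le1} with $R_i=0$, $w=0$, $\gamma=1$, and the triangle inequality,
\[
v_S\le2j\cdot j!\Big\{\frac{q(p+2j)}{pk}\Big\}^j\Big\{\sum_\ell f_\ell\binom\ell j\|N\|^{\ell-j}\Big\}^2 .
\]
There are at most $K^j/j!$ sets $S$ of size $j$.

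(iii) We use Lindeberg's method for multilinear forms, as in \cite{MOO}. Replace the $W_{Ja}$, one at a time, by normal matrices with the same covariance operators. At each step $Y$ is affine in the matrix being replaced, and by (ii) the part containing it has $L^2$ norm $O(k^{-1/2})$. That part is a polynomial of degree at most $2L$ in normal variables, so by hypercontractivity its $L^3$ norm is also $O(k^{-1/2})$. The expectation of a smooth test function thus changes in total by $O(k\cdot k^{-3/2})$.

After the replacement, the terms with $|S|=j$ form an element of the $j$-th Wiener chaos. Elements of different chaoses converge jointly to independent normal variables if their variances converge and all nontrivial contractions of their symmetric kernels tend to zero \cite{NP,PT}. Passing to subsequences, we may assume that the variances converge. A contraction has the form $\mathcal F\mathcal F'$, where $\mathcal F$ is the matrix obtained by dividing the $j$ arguments of the kernel into two nonempty sets. Since $\|\mathcal F\|_F=O(1)$, it suffices to show that $\|\mathcal F\|\to0$.

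Each normal matrix is $\rho^{-1}$ times a linear image, of norm at most $\sqrt{2q}$, of a matrix with independent standard normal entries. Up to these bounded maps, the kernel is a bounded sum of tensors $\rho^{-j}\mathbf c\otimes\Theta$ with permuted arguments. Here $\mathbf c$ has $(nK)^j$ bounded entries, and $\Theta$ is the tensor of $\tr(\Gamma_1P_1\cdots\Gamma_jP_j)$ with $\|P_t\|\le C$. The matrix of $\mathbf c$ has norm $O(k^{j/2})$. The matrix of $\Theta$ is a Kronecker product. A gap joining the two sets of arguments enters it as a matrix, of norm $O(1)$. Any other gap enters as a vector, of norm $O(\sqrt p)$. At least two gaps join the two sets, so $\|\mathcal F\|=O(\rho^{-j}k^{j/2}p^{(j-2)/2})=O(1/p)$.
\end{proof}

The next lemma shows that the means only shift the statistic.

\begin{lemma}\label{le3}
Let $M_{Ja}$ be nonrandom $p\times q$ matrices. Put $s_J=\rho^{-1}\sum_a\|M_{Ja}\|_F^2$, $s=1+\sum_Js_J$, $D_J=\rho^{-1}\sum_ag_{Ja}M_{Ja}M_{Ja}'$ and $D=\sum_JD_J$. Let
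\[
A_J=A_J^0+D_J+\rho^{-1}\sum_ag_{Ja}(M_{Ja}E_{Ja}'+E_{Ja}M_{Ja}').
\]
Then, for fixed $\ell$,
\[
\big\|U_\ell(A)-U_\ell(A^0)-\tr(N+D)^\ell+\tr N^\ell\big\|_{L^2}\le Cs^\ell\big(k^{-1/4}+\max_Js_J/s\big).
\]
\end{lemma}

\begin{proof}
Expand $U_\ell(A)-U_\ell(A^0)$ into a bounded number of words. Suppose that a word has $n_1$ factors $N_J$, $n_2$ factors $D_J$, $n_3$ factors $W_{Ja}$, and $n_4$ factors $M_{Ja}E_{Ja}'/\rho$ or their transposes. Then $n_2+n_4\ge1$.

First let $n_3+n_4\ge1$. For fixed indices apply comparison and \eqref{iid}, putting each $M_{Ja}$ into the adjacent gap. Among the $n_3+n_4$ gaps, some number $e\ge\max(1,n_4/2)$ contain an $M_{Ja}$. The Frobenius norm of such a gap is bounded by the product of the $\|M_{Ja}\|_F$ and $\|N_J\|$ in it, up to a constant. Each other gap costs a further factor $\sqrt p$. Sum over the indices of the nonrandom factors by the triangle inequality, and over the index sets of the random factors by orthogonality. The $L^2$ norm of the word is at most
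\[
C(K/\rho)^{n_1}s^{n_2}\big(\sqrt{Kp}/\rho\big)^{n_3}(sp/\rho)^{n_4/2}p^{-e/2}.
\]
This is $O(s^\ell p^{-1/2})$ if $n_4=0$ and $O(s^\ell k^{-n_4/4})$ otherwise.

The remaining words are nonrandom. With unrestricted indices they add up to $\tr(N+D)^\ell-\tr N^\ell$. Each of their terms is bounded by $C\rho^{-n_1}\prod s_J$, the product being over the factors $D_J$. So the terms with a repeated index contribute at most $Cs^{\ell-1}(\rho^{-1}+\max_Js_J)$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}.}
Under $H_0$, given the blocks, $Z_{J1},\dots,Z_{Jn}$ are independent and identically distributed. The $T^\pi$ are the values of $T$ under separate cyclic shifts of these $K$ lists, and the shifts form a group. Hence both $p$-values are valid, which proves (i).

\emph{The blocks.} Write $Z_{Ja}=M_{Ja}+E_{Ja}$ with $M_{Ja}=\E Z_{Ja}$. By (c), $\Cov(\operatorname{vec}E_{Ja})\preceq I$. The matrix $B_J=M_{J1}M_{J1}'$ is $n$ times the scatter matrix of the means within block $J$. Therefore
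\[
B^\circ=\sum_JB_J\preceq B,\qquad \tr B_J\le mk^{-\eta}\|B\|,\qquad \E B^\circ=\frac{Kq}{k-1}B,
\]
the expectation being over the choice of blocks. Apply Markov's inequality to the trace of $B-B^\circ$ and to its quadratic form at a leading eigenvector of $B$. With probability at least $1-2m^{-1/2}-o(1)$,
\begin{equation}\label{good}
\|B^\circ\|\ge(1-m^{-1/2})\|B\|,\qquad \tr B^\circ\ge(1-m^{-1/2})\tr B .
\end{equation}
Take any sequence of alternatives in $\cA(\theta)$ and of blocks satisfying \eqref{good}. We pass to subsequences freely. Put $D^\circ=B^\circ/\rho$, $\lambda=\|D^\circ\|$, $s=1+\tr D^\circ$ and $\theta_m=(1-m^{-1/2})\theta$. Then $\lambda\ge\theta_m$ and $\max_Js_J\le Ck^{-\eta}s$.

\emph{The noise.} Let $\bar g$ be the average of the coordinates of $g$. In both (ii) and (iii), $g_1>\bar g\ge0$. Let $T^{0,\pi}$ be $T^\pi$ computed from the $E_{Ja}$. It has the form in Lemma \ref{le2} with $N_J=n\bar g\,\E E_{J1}E_{J1}'/\rho$, so that $0\preceq N\preceq n\bar gy_kI$.

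By multilinearity, the average $\bar T^0$ of $T^{0,\pi}$ over $\pi$ is obtained by replacing every weight by $\bar g$. Thus
\[
T^{0,\pi}-\bar T^0=\Delta^\pi+o_{L^2}(1),\qquad \Delta^\pi=\sum_{S,\mathbf a}\Big(\prod_{J\in S}g^\pi_{Ja_J}-\bar g^{|S|}\Big)Y_{S,\mathbf a}.
\]
For fixed $\pi$ and $\pi'$,
\begin{equation}\label{cov}
\Cov(\Delta^\pi,\Delta^{\pi'})=\sum_Sv_S\Big\{\prod_{J\in S}\langle g_J^\pi,g_J^{\pi'}\rangle-(n\bar g^2)^{|S|}\Big\}.
\end{equation}
In particular $\Var\Delta^\pi$ does not depend on $\pi$. We may assume that it tends to a limit $v$, and Lemma \ref{le2}(ii) gives
\begin{equation}\label{vf}
v\le v_f=\sum_{j=1}^L2j\Big\{\frac{f^{(j)}(n\bar gy)}{j!}\Big\}^2\big\{\|g\|^{2j}-(n\bar g^2)^j\big\}.
\end{equation}
Now let $\pi,\pi'$ be independent and uniform. The terms of \eqref{cov} have mean zero, and those with disjoint $S$ are independent. So \eqref{cov} has second moment $O(1/k)$. By Lemma \ref{le2}(iii), $(\Delta^\pi,\Delta^{\pi'})\stackrel{d}{\to}N(0,vI_2)$.

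\emph{The signal.} In Lemma \ref{le3} the matrix $D$ equals $g_1D^\circ$ for $T$. For $T^\pi$ it equals $\bar gD^\circ+R$, where $R=\rho^{-1}\sum_J(g^\pi_{J1}-\bar g)B_J$. Since $\sum_Js_J^2=o(s^2)$, we have $\E\|R\|_F^2=o(s^2)$ and $\E(\tr FR)^2=o(s^2)\|F\|^2$ for nonrandom $F$. Expanding in powers of $R$ shows that it changes $\tr f(N+D)$ by $o_P(s^L)$. With $c_k=\bar T^0+\tr f(N+\bar gD^\circ)-\tr f(N)$, we obtain
\begin{equation}\label{shift}
T-c_k=\Delta^{(1,\dots,1)}+d_k+o_P(s^L),\qquad T^\pi-c_k=\Delta^\pi+o_P(s^L),
\end{equation}
where $d_k=\tr f(N+g_1D^\circ)-\tr f(N+\bar gD^\circ)$.

Let $u$ be a leading unit eigenvector of $D^\circ$. The function $f'$ is nonnegative, nondecreasing and convex on $[0,\infty)$. By Jensen's inequality,
\begin{equation}\label{dk}
\begin{split}
d_k&=\int_{\bar g}^{g_1}\tr\{D^\circ f'(N+xD^\circ)\}\,dx\ge\lambda\int_{\bar g}^{g_1}u'f'(N+xD^\circ)u\,dx\\
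&\ge f(g_1\lambda)-f(\bar g\lambda)\ge f(g_1\theta_m)-f(\bar g\theta_m)>0 .
\end{split}
\end{equation}

\emph{The power.} There are three cases.

If $\tr B/\|B\|\to\infty$, apply \eqref{shift} with $f(x)=x$. Then $s\to\infty$ and $d_k\ge cs$, so $P_{1,g}\to0$ in probability.

If $\tr B/\|B\|$ is bounded and $s\to\infty$, then $d_k\ge cs^L$ by \eqref{dk}, so $P_{f,g}\to0$ in probability. The same conclusion holds if $s$ is bounded and $v=0$.

Finally let $s$ be bounded and $v>0$. We use Hoeffding's argument \cite{Hoe}. Let $\hat F$ be the distribution function of $T^\pi-c_k$ given the data. The joint limit of $(\Delta^\pi,\Delta^{\pi'})$ shows that $\E\hat F(x)\to\Phi(x/\sqrt v)$ and $\Var\hat F(x)\to0$. Hence $P_{f,g}=1-\Phi\{(T-c_k)/\sqrt v\}+o_P(1)$, and
\[
P(P_{f,g}\le\alpha-\epsilon)=\Phi(-\xi_{\alpha-\epsilon}+d_k/\sqrt v)+o(1).
\]
Combining the three cases,
\begin{equation}\label{power}
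\liminf_k\inf_{\cA(\theta)}\E\varphi_{f,g}\ge\Phi\Big(-\xi_{\alpha-\epsilon}+\frac{f(g_1\theta_m)-f(\bar g\theta_m)}{\sqrt{v_f}}\Big)-\frac2{\sqrt m}.
\end{equation}

For $g=g(\theta)$, direct calculation from \eqref{tau} and \eqref{g} gives
\begin{equation}\label{id}
\|g\|^2=\tau^2,\quad n\bar g^2=\tau_0^2,\quad n\bar gy=b,\quad g_1\theta=b+\tau^2,\quad \bar g\theta=b+\tau_0^2 .
\end{equation}
In (ii), $f$ is a partial sum of the series of $-\frac12\log\{1-x/(1+b)\}$. Hence $f^{(j)}(b)/j!\le1/(2j)$ and $v_f\le V(\theta)$. By \eqref{id}, the numerator in \eqref{power} tends to $V(\theta)$ as $L,m\to\infty$. This gives the lower bound in (ii), and the next subsection shows that no test does better.

In (iii), use \eqref{id} at $\theta_*$, where $\tau=1$. Then $v_f\le2L(1+b)^{2L}$, $g_1\theta_*=1+b$ and $\bar g\le g_1/2$. The ratio in \eqref{power} is at least $(\theta_m/\theta_*)^L/\sqrt{8L}$, which tends to infinity. \qed

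\subsection{Proof of Theorem \ref{th1}.}
We first bound the power of an arbitrary test. Let $g^{(k)}\to g\in\mathbb R^n$ with $\|g\|<1$, and suppose that $h_a=g_a^{(k)}/y_k>-1$ for all $a$. Let $Q_g$ be the following law. Draw $u$ uniformly from the unit sphere of $\mathbb R^p$, and then draw independent vectors
\[
z_{ia}\sim N_p(0,I+h_auu'),\qquad i\le k,\ a\le n .
\]
Let $Q_0$ be the law with all $h_a=0$, and put $\mathcal L_g=dQ_g/dQ_0$.

\begin{lemma}\label{le4}
Under $Q_0$, for finitely many such sequences, the $\mathcal L_g$ are uniformly integrable and converge jointly in distribution to $\exp(\mathcal G_g-\frac12\Var\mathcal G_g)$. Here the $\mathcal G_g$ are centred and jointly normal, with
\[
\Cov(\mathcal G_g,\mathcal G_{\tilde g})=-\tfrac12\log(1-\langle g,\tilde g\rangle).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the cycles.} Put $A_i(g)=\rho^{-1}\sum_ag_a(z_{ia}z_{ia}'-I)$ and $\zeta_j(g)=U_j(A(g))/(2j)$. Under $Q_0$, apply Lemma \ref{le2} with $q=1$, $K=k$ and $N_i=0$. The matrix $z_{ia}z_{ia}'$ has exactly the covariance operator of $G$. In the proof of Lemma \ref{le1} all terms are now nonnegative, and $\mathfrak b=\mathfrak a$ occurs $2j$ times. So the bound in Lemma \ref{le2}(ii) is attained in the limit. Hence the $\zeta_j(g)$ are jointly asymptotically normal, centred and independent for different $j$, with covariances $\langle g,\tilde g\rangle^j/(2j)$.

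Under $Q_g$, given $u$, write $z_{ia}=E_{ia}+\sqrt{1+h_a}\,e_{ia}u$, with independent $E_{ia}\sim N_p(0,I-uu')$ and $e_{ia}\sim N(0,1)$. Represent $Q_0$ by the same variables with $h_a=0$. Condition on the $e_{ia}$ and apply Lemma \ref{le3} to $A(\tilde g)$ in both representations, with $N_i=-\rho^{-1}(\sum_a\tilde g_a)uu'$. Here $s=O_P(1)$, $\max_is_i=o_P(1)$, and
\[
N+D=\rho^{-1}\sum_{i,a}\tilde g_a\{(1+h_a)e_{ia}^2-1\}\,uu' .
\]
The coefficient of $uu'$ tends to $\langle g,\tilde g\rangle$ under $Q_g$ and to zero under $Q_0$. So under $Q_g$ the limit of $\zeta_j(\tilde g)$ is shifted by $\langle g,\tilde g\rangle^j/(2j)$.

\emph{Step 2: a truncated second moment.} For one value of $a$ and a given $u$, the likelihood ratio is
\[
l_h(u)=(1+h)^{-k/2}\exp\Big\{\frac{h}{2(1+h)}\sum_i(u'z_{ia})^2\Big\},\qquad h=h_a .
\]
Let $x=u'\tilde u$. A normal integral gives $\E_0l_h(u)l_h(\tilde u)=(1-h^2x^2)^{-k/2}$ if $|hx|<1$. For $-1<h\le0$, Bernoulli's inequality bounds this by $(1-x^2)^{-kh^2/2}$.

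For $h>0$, put $\varepsilon=k^{-1/4}$ and multiply $l_h(u)$ by the indicator of
\[
\sum_i(u'z_{ia})^2\le(1+\varepsilon)(1+h)k .
\]
Let $t=\sqrt{1+h^2x^2}$, and note that $t_1=(1+h)/(1+h/t)$ lies in $[1,t]$. The truncated ratio is at most
\[
l_{h/t}(u)\exp\big[\tfrac k2\{(1+\varepsilon)(t_1-1)-\log t_1\}\big].
\]
The exponent increases with $t_1\ge1$, and $\E_0l_{h/t}(u)l_{h/t}(\tilde u)=t^k$. So the expected product of the two truncated ratios is at most
\[
e^{k(1+\varepsilon)(t-1)}\le e^{(1+\varepsilon)kh^2x^2/2}\le(1-x^2)^{-(1+\varepsilon)kh^2/2}.
\]
Let $\tilde{\mathcal L}_g$ be the average over $u$ of the product over $a$ of these ratios, truncated when $h_a>0$. Then
\[
\E_0|\mathcal L_g-\tilde{\mathcal L}_g|\le nP\{\chi_k^2>(1+\varepsilon)k\}\to0 .
\]
We have $k\sum_ah_a^2=p\|g^{(k)}\|^2$. For independent uniform $u$ and $\tilde u$, $x^2$ has the beta distribution with parameters $1/2$ and $(p-1)/2$. Therefore
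\begin{equation}\label{second}
\E_0\tilde{\mathcal L}_g^2\le\E(1-x^2)^{-(1+\varepsilon)p\|g^{(k)}\|^2/2}\to(1-\|g\|^2)^{-1/2}.
\end{equation}
This proves uniform integrability.

\emph{Step 3: the limit.} Take a subsequence along which the likelihood ratios and all the $\zeta_j$ converge jointly in distribution under $Q_0$. Denote the limits by $\mathcal L_g^\infty$ and $\zeta_j^\infty$, and put $\mathcal G_g=\sum_j\zeta_j^\infty(g)$. By uniform integrability, weighting the limit law by $\mathcal L_g^\infty$ produces the shift found in Step 1. The density of this normal shift is $\exp(\mathcal G_g-\frac12\Var\mathcal G_g)$, which therefore equals $\E(\mathcal L_g^\infty\mid\zeta^\infty)$. Its second moment is $(1-\|g\|^2)^{-1/2}$. By \eqref{second} the second moment of $\mathcal L_g^\infty$ is no larger, so $\mathcal L_g^\infty$ equals its conditional expectation.
\end{proof}

Let $\theta<\theta'<\theta_*$ and $\delta_k=(1-1/k)\min(y_k,\theta'/n)$. Consider the prior
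\begin{equation}\label{prior}
\mu_i=\sqrt{\theta'/(ny_k)}\;e_iu,\qquad \Sigma_i=I-(\delta_k/y_k)uu',
\end{equation}
where $u$ is uniform on the sphere and the $e_i$ are independent standard normal variables. Then $B=(\theta'/y_k)\sum_i(e_i-\bar e)^2uu'$, so the prior probability of $\cA(\theta)$ tends to one. The vectors $z_{ia}=\sum_jO_{aj}X_{ij}$ have the law $Q_g$ with
\[
g^{(k)}=(\theta'-\delta_k,-\delta_k,\dots,-\delta_k)\to g=g(\theta').
\]

For the null hypothesis take $\mu_i=0$ and $\Sigma_i=I+(\bar g^{(k)}/y_k)uu'$. This gives $Q_{\tilde g}$ with $\tilde g=(\bar g,\dots,\bar g)$. By \eqref{id} at $\theta'$, $\|g\|^2=\tau^2$ and $\langle g,\tilde g\rangle=\|\tilde g\|^2=\tau_0^2$. Hence $\Var(\mathcal G_g-\mathcal G_{\tilde g})=V(\theta')$.

Any tests $\varphi_k$ of level $\alpha$ satisfy $\E_0\varphi_k\mathcal L_{\tilde g}\le\alpha$. Pass to a joint limit of $(\varphi_k,\mathcal L_g,\mathcal L_{\tilde g})$ along a subsequence. Lemma \ref{le4} and the Neyman--Pearson lemma give
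\[
\limsup_k\E_0\varphi_k\mathcal L_g\le\Phi\big(-\xi_\alpha+\sqrt{V(\theta')}\big).
\]
Letting $\theta'\downarrow\theta$ gives the upper bound for $\beta_k(\theta)$ when $\theta<\theta_*$. It matches the lower bound obtained from \eqref{power}. Both priors have equal covariance matrices, which proves the last assertion of the theorem. Finally, $\beta_k(\theta)$ is nondecreasing in $\theta$, and $V(\theta)\to\infty$ as $\theta\uparrow\theta_*$. So $\beta_k(\theta)\to1$ for $\theta\ge\theta_*$. \qed

\subsection{Proof of Theorem \ref{th3}.}
For $\theta<1+y$, use the prior \eqref{prior} with $n=1$, for which $g=(\theta'-y)_+$. Use $Q_0$ as the null law; it satisfies (c). The bound follows from Lemma \ref{le4} as before.

Let $\theta>1+y$. Choose $m$ and $\kappa$ with $1+y<\kappa<\theta_m$. Put $A_J=Z_{J1}Z_{J1}'/\rho$ and $\ell=\lceil\log^2k\rceil$, and reject $H_0$ if $U_\ell(A)>\kappa^\ell$. Under an alternative we condition on blocks that satisfy \eqref{good}. Write
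\[
A_J=\Xi_J+W_J,\qquad \Xi_J=\E A_J=N_J+D_J,\qquad D_J=B_J/\rho,
\]
so that $0\preceq N_J\preceq(q/\rho)I$. Let $N$ and $\Xi$ be the sums of the $N_J$ and the $\Xi_J$, and put $\lambda=\max(\kappa,\|\Xi\|)$. We shall prove that, uniformly under both hypotheses,
\begin{equation}\label{long}
U_\ell(A)=\tr\Xi^\ell+o_{L^2}(\lambda^\ell).
\end{equation}

This is enough. Under $H_0$, $\lambda=\kappa$ for large $k$, and $\tr\Xi^\ell\le py_k^\ell=ky_k^{\ell-2}=o(\kappa^\ell)$. So the size tends to zero. Under the alternative, $\lambda=\|\Xi\|\ge\theta_m$, $\tr\Xi^\ell\ge\lambda^\ell$ and $\kappa^\ell=o(\lambda^\ell)$. So the power is at least $1-2m^{-1/2}-o(1)$, and $m$ can be arbitrarily large.

\emph{Step 1: removing the distinctness of the nonrandom factors.} Let $\omega_J=2e^{\mathrm i\phi_J}$, where the $\phi_J$ are independent with density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then $\E\omega_J=1$ and $\E\omega_J^j=0$ for $j\ge2$. For a set $S$ of blocks, put $\Xi_S=\sum_{J\notin S}\omega_J\Xi_J$ and $N_S=\sum_{J\notin S}\omega_JN_J$. Then $\E U_\ell(A)=\E_\omega\tr\Xi_\emptyset^\ell$. The part of $U_\ell(A)$ whose random factors have index set $S$, with $|S|=j\ge1$, is
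\begin{equation}\label{US}
U_S=\E_\omega\sum_{\mathcal P}\sum_\varsigma\tr\big(W_{\varsigma(1)}\Xi_S^{e_1}\cdots W_{\varsigma(j)}\Xi_S^{e_j}\big).
\end{equation}
Here $\mathcal P$ runs over the sets of $j$ positions on a cycle of length $\ell$, the $e_t$ are the lengths of the resulting gaps, and $\varsigma$ runs over the orderings of $S$. The $U_S$ are orthogonal.

We have $\|\Xi_J\|\le Ck^{-\eta}\lambda$, $\sum_J\|N_J\|^2\le q/p$, $\sum_J\|D_J\|\le r\lambda$ and $\sum_J\|D_J\|^2\le Ck^{-\eta}\lambda^2$. All the $D_J$ act on the range of $B$, which has dimension at most $r$. The matrix Hoeffding inequality \cite{Tro} states that independent centred symmetric $d\times d$ matrices with $\|Y_J\|\le c_J$ satisfy
\[
P\Big(\Big\|\sum_JY_J\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{8\sum_Jc_J^2}\Big).
\]
Apply it to the real and imaginary parts of $\sum_J(\omega_J-1)N_J$ and $\sum_J(\omega_J-1)D_J$. Outside a set of $\omega$ of probability $O(\exp(-ck^{\eta/3}))$,
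\begin{equation}\label{omega}
\max(\|N_S-N\|,\|\Xi_S-\Xi\|)\le k^{-\eta/3}\lambda\qquad\text{for all }|S|\le\ell .
\end{equation}
For every $\omega$, $\|N_S\|\le2y_k$ and $\|\Xi_S\|\le C\lambda$. Also, by telescoping, $\Xi_S^e-N_S^e$ has rank at most $\ell r$ for $e\le\ell$. On \eqref{omega}, for large $k$, this difference has norm at most $3\lambda^e$, and $\|N_S\|\le c_1\lambda$ with $c_1=y/\kappa+o(1)$.

\emph{Step 2: the mean.} On \eqref{omega}, both $|\tr N_\emptyset^\ell|$ and $\tr N^\ell$ are at most $4k(c_1\lambda)^{\ell-2}=o(\lambda^\ell)$. The matrix $(\Xi_\emptyset^\ell-N_\emptyset^\ell)-(\Xi^\ell-N^\ell)$ has rank at most $2\ell r$ and norm at most $C\ell k^{-\eta/3}\lambda^\ell$. Off \eqref{omega} we use $|\tr\Xi_\emptyset^\ell|+\tr\Xi^\ell\le k(C\lambda)^\ell$. Hence $\E U_\ell(A)=\tr\Xi^\ell+o(\lambda^\ell)$.

\emph{Step 3: the variance.} Split each gap in \eqref{US} as $N_S^e+(\Xi_S^e-N_S^e)$. Apply \eqref{var} and Lemma \ref{le1} with $R_J=\rho D_J/q$, $d=\ell r$ and $\gamma=k^{-\eta/2}$. Here $\nu\le C\ell/p$, so each random factor contributes at most
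\[
x_J=\frac{(p+2\ell)q}{\rho^2}\Big(1+\sqrt{\frac{C\ell}{p\gamma}}\,\frac{\rho\|D_J\|}{q}\Big)^2 .
\]
By Minkowski's inequality,
\[
\Big(\sum_Jx_J\Big)^{1/2}\le1+o(1)+C\sqrt\ell\,k^{-\eta/4}\lambda\le c_2\lambda,\qquad c_2=1/\kappa+o(1).
\]
Moreover $j!\sum_{|S|=j}\prod_{J\in S}x_J\le(\sum_Jx_J)^j$. So the contribution of the event \eqref{omega} to $\lambda^{-\ell}\|\sum_{S\ne\emptyset}U_S\|_{L^2}$ is at most
\begin{equation}\label{sum}
\sqrt{2\ell}\sum_{j=1}^\ell\sum_{\mathcal P}c_2^j\prod_{t=1}^j\big(c_1^{e_t}+3\sqrt\gamma\big).
\end{equation}

The choice of $\kappa$ gives $c_1+c_2\to(1+y)/\kappa<1$. Expand the product in \eqref{sum}. The terms without a factor $3\sqrt\gamma$ add up to at most $(c_1+c_2)^\ell$. If $i\ge1$ gaps carry that factor, their locations and lengths can be chosen in at most $\ell^{2i}$ ways. Each remaining position has weight $c_1$ or $c_2$, so these positions have total weight at most one. Thus \eqref{sum} is at most
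\[
\sqrt{2\ell}\Big\{(c_1+c_2)^\ell+\sum_{i\ge1}(3\ell^2\sqrt\gamma)^i\Big\}\to0 .
\]
Off \eqref{omega}, Lemma \ref{le1} with $w=0$ gives a contribution of at most $C^\ell\exp(-ck^{\eta/3})\to0$. This proves \eqref{long} and completes the proof. \qed

\end{document}
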